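# Boosting the SPRT at many significance levels at once: sharp limits on avoiding overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Ramdas speed up the power-one sequential probability ratio test (SPRT) by "boosting" the likelihood ratio so that it does not overshoot $1/\alpha$. The boosted martingale is tied to one $\alpha$, whereas the likelihood ratio serves every level. We determine asymptotically how much a single e-process can gain over many levels. We consider simple hypotheses and i.i.d. data whose log-likelihood ratio has, under the alternative, a bounded density that is continuous, positive and exponentially decaying on $[0,\infty)$, as in Gaussian mean testing. For every compact interval of levels in $(0,1)$, some test martingale needs fewer observations on average than the SPRT with threshold $1/\alpha$ at every level $\alpha$ of the interval. The largest saving that an e-process can guarantee on $[\alpha_0,\alpha_1]$ is asymptotic to $2v/(Im\log(1/\alpha_0))$ as $\alpha_0\to0$ with $\alpha_1$ fixed. Here $I$ is the Kullback–Leibler divergence, and $m$ and $v$ are the mean and variance of the ladder height of the log-likelihood ratio. On a grid $q,q^2,\dots,q^k$ with $q$ fixed, the largest saving is asymptotic to $\sqrt{3m/k}\,/I$. The converse bounds hold for all e-processes, including randomized ones.

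## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d., and consider testing $H_0:X_i\sim\mathbb P_0$ against $H_1:X_i\sim\mathbb P_1$, where $\mathbb P_1\ll\mathbb P_0$. Write
$$Z_t=\log\frac{d\mathbb P_1}{d\mathbb P_0}(X_t),\qquad S_t=Z_1+\dots+Z_t,\qquad \Lambda_t=e^{S_t},\qquad I=\mathbb E_1Z_1 .$$
An *e-process* is a nonnegative adapted process $M$ with $\mathbb E_0M_\tau\le1$ for all bounded stopping times $\tau$. Test supermartingales are examples. The filtration $(\mathcal F_t)$ starts with a trivial $\mathcal F_0$ and may include independent auxiliary randomization from time 1 on. By Ville's inequality, rejecting at
$$\tau_\alpha(M)=\inf\{t\ge1:M_t\ge1/\alpha\}$$
is a level-$\alpha$ test. For $M=\Lambda$ this is the conservative power-one SPRT.

**Boosting at a prespecified level.** The conservative SPRT wastes observations because $\Lambda$ overshoots $1/\alpha$. Fischer and Ramdas [6] cap each factor of $\Lambda$ so that the product cannot exceed $1/\alpha$, and then inflate the factor as far as the null allows. The resulting test never stops later than the SPRT, and the underlying process is still a test supermartingale. However, that process never rejects at any level smaller than $\alpha$.

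**One process for many levels.** A main reason to report an e-process is that the level need not be fixed in advance. For any stopping time $\tau$ and any data-dependent level $\hat\alpha$, one has $\mathbb E_0[\mathbf 1\{M_\tau\ge1/\hat\alpha\}/\hat\alpha]\le1$ [7]. We therefore ask whether one e-process can beat the SPRT on a whole set $\mathcal A$ of levels, and by how much. Define
$$\Delta_\alpha(M)=\mathbb E_1\tau_\alpha(\Lambda)-\mathbb E_1\tau_\alpha(M),\qquad \Gamma(\mathcal A)=\sup_M\ \inf_{\alpha\in\mathcal A}\Delta_\alpha(M),$$
where the supremum is over all e-processes. Thus $\Gamma(\mathcal A)$ is the number of observations that can be saved, on average, at every level in $\mathcal A$.

**Outline and contributions.** Section 2 states our regularity assumption and introduces *ladder boosting*, which modifies $\Lambda$ according to the amounts by which it breaks its own records. Section 3 finds the exact asymptotics of $\Gamma$ for an interval of levels, and Section 4 does so for a geometric grid. In both cases ladder boosting is asymptotically optimal among all e-processes. Section 5 discusses consequences and limitations. The proofs are in the supplementary material.

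| Levels served by one e-process | Asymptotic value of $\Gamma$ | Source |
|---|---|---|
| A single $\alpha\to0$ | $I^{-1}\log(1/\mathbb E_1e^{-R_\infty})$ | classical [3, 11] |
| $q,q^2,\dots,q^k$, with $k\to\infty$ | $I^{-1}\sqrt{3m/k}$ | Theorem 3 |
| $[\alpha_0,\alpha_1]$, with $\alpha_0\to0$ | $I^{-1}\,2v/(m\log(1/\alpha_0))$ | Theorem 2 |

*Table 1: Best simultaneous savings under Assumption A. The ladder height has mean $m$ and variance $v$, and $R_\infty$ is the limiting overshoot.*

**Comparison to existing results.** The closest result is Breiman's theorem on the time needed to reach a wealth goal [2]. For games with finitely many outcomes and nonlattice log-returns, he showed that no strategy beats the Kelly strategy by more than a constant. He also showed that the advantage of any *fixed* strategy is nonpositive in the limit of large goals. This does not say whether many goals can be improved together, or by how much. Our analysis starts from his decomposition of the expected time into overshoot and lost growth.

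The single-level entry of Table 1 follows from the optimality of the exactly calibrated SPRT [3] and renewal theory [11], because every test can be written as a thresholded e-process. Recent work on optimal capped bets [8], time-sensitive betting [4] and exact forms of Ville's inequality [5] optimizes or calibrates a test at a given level. Ram and Ramdas [9] merge tests at many levels into one e-process and preserve optimality to first order, which does not resolve the overshoot.

Adapting an e-value to a grid of thresholds is known from multiple testing, through boosting [13] and stochastic rounding [14]. Our grid construction is a sequential relative of these ideas. We know of no earlier determination of $\Gamma$ for intervals or grids.

## 2 Improving the likelihood ratio at its records

From now on, $\mathbb P$ and $\mathbb E$ refer to the alternative, and $Z$ is a copy of $Z_1$.

### 2.1 Ladder heights and overshoot

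We assume the following throughout.

**Assumption A.** $Z$ has a bounded density $f$ on $\mathbb R$. It is continuous and positive at every $z\ge0$, and $f(z)\le Ce^{-cz}$ for $z\ge0$ and some $C,c>0$.

Since $\mathbb Ee^{-Z}\le1$, this gives $0<I<\infty$. Let $0=\sigma_0<\sigma_1<\cdots$ be the times at which $S$ attains a new maximum. The *ladder heights* $H_n=S_{\sigma_n}-S_{\sigma_{n-1}}$ are i.i.d. copies of a variable $H$. Put
$$m=\mathbb EH,\qquad v=\operatorname{Var}H,\qquad V_n=H_1+\dots+H_n .$$
Let $u$ be the renewal density of $(V_n)_{n\ge1}$. For $x\ge0$, let $R_x$ be the overshoot of $S$ when it first exceeds $x$, so that $R_0=H$. Define
$$r(x)=\begin{cases}\mathbb ER_x,&x>0,\\-x,&x\le0,\end{cases}\qquad\qquad \kappa(d)=e^d-1-d\ge0 .$$

### 2.2 Ladder boosting

> **Algorithm 1 (ladder boosting).**
> *Input:* adjustments $d_n=d_n(H_1,\dots,H_n)$ with $\mathbb E[e^{d_n}\mid H_1,\dots,H_{n-1}]=1$.
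> *At each time $t$:*
> 1. Find $n$ with $\sigma_{n-1}\le t<\sigma_n$, and put $x=S_{\sigma_{n-1}}-S_t$.
> 2. Let $\beta_t$ be the mean of $e^{d_n}$ when $H_1,\dots,H_{n-1}$ are held fixed and $H_n$ is drawn from the law of $R_x$.
> 3. Output $M_t=\Lambda_t\,e^{d_1+\dots+d_{n-1}}\beta_t$, with $M_t=0$ if $\Lambda_t=0$.

**Proposition 1.** *Algorithm 1 yields a test martingale for $\mathbb P_0$, and $\log M_{\sigma_n}=Y_n:=V_n+d_1+\dots+d_n$. If $a>0$ and $\nu=\inf\{n:Y_n\ge a\}$ has finite mean, then*
$$I\Delta_{e^{-a}}(M)\ \ge\ \mathbb E\sum_{n\le\nu}\big[r(a-Y_{n-1}-H_n)-r(a-Y_n)\big]\ -\ \mathbb E\sum_{n\le\nu}\kappa(d_n).\tag{1}$$

The first term in (1) is the overshoot that is avoided. It comes mainly from records close to $a$. The second term is the growth lost by departing from the likelihood ratio, and it accumulates over all earlier records. Helping at one level therefore has a cost at every higher threshold.

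## 3 Boosting for an interval of levels

**Theorem 2.** *Under Assumption A, for fixed $\alpha_1\in(0,1)$ and $\alpha_0\to0$,*
$$\Gamma([\alpha_0,\alpha_1])=(1+o(1))\,\frac{2v}{I\,m\,\log(1/\alpha_0)} .$$
*Ladder boosting attains this value asymptotically. In particular, for all $0<\alpha_0\le\alpha_1<1$ there is a test martingale $M$ with $\inf_{\alpha\in[\alpha_0,\alpha_1]}\Delta_\alpha(M)>0$.*

The last claim follows from the asymptotics because $\Gamma$ can only increase when the interval shrinks.

The construction pulls each ladder height slightly toward its mean. With $L=\log(1/\alpha_0)$ and a small $\eta>0$, it uses
$$d_n=-\varepsilon_nH_n-\log\mathbb Ee^{-\varepsilon_nH},\qquad \varepsilon_n=\frac{\gamma((n-1)m/L)}{L},\qquad \gamma(s)=\frac{2}{1+\eta-\min(s,1)},\tag{2}$$
with a correction to $d_1$ that takes care of levels of moderate size.

Heuristically, a tilt of size $\varepsilon$ lowers the mean overshoot by $\varepsilon v/m$ and costs $\varepsilon^2v/2$ per record. To keep the net saving constant, the tilt must grow according to $\gamma'=\gamma^2/2$. Solutions of this equation blow up in finite time, and $\gamma(0)=2$ is the largest initial value that survives on $[0,1)$. The converse shows that no other modification of $\Lambda$ does better. It averages over log-levels $a$ with the weight $L-a$.

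**Example 1 (exponential data).** Test rate $\theta_0$ against rate $\theta_1<\theta_0$. Every $R_x$ is exponential with mean $m=\theta_0/\theta_1-1$, so $v=m^2$ and $I=m-\log(1+m)$. No correction to $d_1$ is needed, and (2) gives the closed form
$$M_t=\Lambda_t\prod_{n:\,\sigma_n\le t}(1+\varepsilon_nm)\,e^{-\varepsilon_nH_n}.$$
The best saving is $\log(1+m)/I$ at a single small level, and it is asymptotic to $2m/(IL)$ on $[\alpha_0,\alpha_1]$.

**Example 2 (Gaussian data).** Assumption A holds for $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$. For small $\delta$, one has $m\approx\delta/\sqrt2$, and both $\mathbb EH^2/(2m)$ and $\log(1/\mathbb Ee^{-R_\infty})$ are about $0.583\,\delta$ [11, Ch. X]. Hence $2v/m\approx0.916\,\delta$. Taking $\alpha_0\to0$ first and $\delta\to0$ second, one e-process retains a fraction of about $1.57/\log(1/\alpha_0)$ of the single-level saving.

## 4 Boosting for a grid of levels

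If only levels such as $0.1,0.01,0.001,\dots$ matter, much more can be retained.

**Theorem 3.** *Under Assumption A, for fixed $q\in(0,1)$ and $k\to\infty$,*
$$\Gamma(\{q,q^2,\dots,q^k\})=(1+o(1))\,\frac1I\sqrt{\frac{3m}{k}} .$$
*Ladder boosting attains this value asymptotically.*

The leading term does not depend on $q$. The construction rounds a record up to a threshold when it falls short by at most $\varepsilon$. Heuristically, this lowers the mean overshoot at that threshold by $\varepsilon$ and costs only $\varepsilon^3/(6m)$. The balance equation becomes $\gamma'=\gamma^3/(6m)$, whose largest initial value surviving on $[0,1)$ is $\sqrt{3m}$.

## 5 Discussion

**Prespecifying the level.** The uniform improvement in [6] requires $\alpha$ to be known. Our theorems show that its dependence on $\alpha$ is not an artifact of the truncation used there. Each small level admits a saving of constant order, but no e-process keeps a constant saving over a long range of levels. In particular, the first-order aggregation of tests in [9] cannot be made lossless at constant order.

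**Limitations.** Our improvements hold in expectation, whereas boosting at one level is a pathwise improvement. The constants are asymptotic, and we give no rate for the $o(1)$ terms. We do not treat lattice likelihood ratios, composite hypotheses or stopping for futility.

## 6 Summary

Under Assumption A, one test martingale can beat the conservative power-one SPRT on any compact interval of levels in $(0,1)$. The best simultaneous saving decays like $1/\log(1/\alpha_0)$ on an interval and like $k^{-1/2}$ on a geometric grid of $k$ levels. The sharp constants depend only on $I$ and the first two moments of the ladder height.

---

# Supplementary material: proofs

Constants $C,c>0$ may change from line to line. They may depend on the law of $Z$ and on $\alpha_1,q,\eta$, but not on $M$, $\alpha_0$ or $k$. Convolutions are taken on $[0,\infty)$. We write $D(a)=I\Delta_{e^{-a}}(M)$.

## S.1 Renewal facts and a basic identity

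The density of $H$ is $p(y)=\sum_{t\ge0}\mathbb E[f(y-S_t);\sigma_1>t]$. Since $S_t\le0$ on $\{\sigma_1>t\}$ and $\mathbb E\sigma_1=m/I<\infty$, the function $p$ is continuous and positive on $[0,\infty)$, with $p(y)\le Ce^{-cy}$. Hence $u=p+p*u$ is continuous and positive.

We use the following renewal theorem ([12]; [1, Theorem VII.2.10]). Suppose a law on $(0,\infty)$ has a density, mean $m$, an exponential moment and renewal measure $U$. Then $(U*g)(x)=m^{-1}\int g+O(e^{-cx})$ for every bounded measurable $g$ with exponential decay. Taking $g=p$ gives
$$|u(x)-1/m|\le Ce^{-cx}.$$

Put $G(x)=x+r(x)$, which vanishes for $x\le0$. For $x>0$, Wald's identity gives
$$G(x)=I\,\mathbb E\tau_{e^{-x}}(\Lambda)=m\Big(1+\int_0^xu\Big),\qquad G(x)=I+\mathbb EG(x-Z)=m+\mathbb EG(x-H).\tag{S.1}$$
Thus $G$ is nondecreasing and $|G(x)-G(x')|\le C(1+|x-x'|)$. The function $r$ jumps up by $m$ at $0$, and elsewhere
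$$r'(x)=m\,u(x)\mathbf 1\{x>0\}-1,\qquad |r'(x)|\le C\min(1,e^{-cx}).\tag{S.2}$$
In particular, $\bar r=\sup_{x>0}r(x)$ is finite and $\rho=\lim_{x\to\infty}r(x)$ exists.

The density of $R_x$ at $y$ is $p(x+y)+\int_0^xu(z)p(x+y-z)\,dz$. It is at most $Ce^{-cy}$, is continuous in $x$, and converges as $x\to\infty$. So $\mathbb ER_x$ and $\operatorname{Var}R_x$ are bounded and uniformly continuous on $[0,\infty)$.

We also use the elementary inequality
$$\theta(e^d-1)-gd\ \ge\ -(g-\theta)^2/\theta\qquad(\theta>0,\ g\ge0,\ d\in\mathbb R).\tag{S.3}$$
It follows by minimizing over $d$ and using $\log x\le x-1$.

**Lemma S.1.** *Let $\xi_1,\xi_2,\dots$ be adapted copies of $Z$, or of $H$, each independent of the past, with mean $\mu$. Let $d_t$ be adapted with $\mathbb E[e^{d_t}\mid\text{past}]=1$. Put $Y_t=\sum_{i\le t}(\xi_i+d_i)$ and $Y_t^\circ=Y_{t-1}+\xi_t$. If $a>0$ and $T=\inf\{t:Y_t\ge a\}$ has finite mean, then*
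$$\mu\,\mathbb ET=\mathbb EY_T+\mathbb E\sum_{t\le T}\kappa(d_t)=G(a)+\mathbb E\sum_{t\le T}\big[G(a-Y_t)-G(a-Y_t^\circ)\big].$$

*Proof.* We have $\mathbb E\sum_{t\le T}e^{d_t}=\mathbb ET$, so $\sum_{t\le T}d_t^+$ is integrable. Since $Y_T\ge a$, so is $\sum_{t\le T}d_t^-$. The first equality is now Wald's identity. For the second, sum the increments of $G(a-Y_t)$ up to $T$, where this function vanishes. By (S.1), $\mathbb E[G(a-Y^\circ_t)\mid\text{past}]=G(a-Y_{t-1})-\mu$ on $\{t\le T\}$. ∎

**Proof of Proposition 1.** The process $\Pi_n=e^{d_1+\dots+d_n}$ is a $\mathbb P$-martingale for $(\mathcal F_{\sigma_n})$. Since $\sigma_t\ge t$, the process $B_t=\mathbb E[\Pi_t\mid\mathcal F_t]$ is a $\mathbb P$-martingale with $B_{\sigma_n}=\Pi_n$. Algorithm 1 outputs $\Lambda_tB_t$, which is therefore a $\mathbb P_0$-martingale starting at 1.

Next, $\tau_{e^{-a}}(M)\le\sigma_\nu$ and $I\,\mathbb E\sigma_\nu=m\,\mathbb E\nu$, so $D(a)\ge G(a)-m\,\mathbb E\nu$. Apply Lemma S.1 with $\xi=H$, substitute $G(x)=x+r(x)$, and use $\mathbb E[-d_n\mid\text{past}]=\mathbb E[\kappa(d_n)\mid\text{past}]$. ∎

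## S.2 The constructions

Condition on the past and write $x=a-Y_{n-1}>0$. By (S.2), the $n$th term of the first sum in (1) has conditional mean
$$g_n(x)=m\big[\mathbb P(H_n<x)-\mathbb P(H_n+d_n<x)\big]+\mathbb E\int_0^{d_n}r'(x-H_n-y)\,dy.\tag{S.4}$$
The next lemma lets us sum such terms along the unperturbed renewal process.

**Lemma S.2.** *Consider ladder boosts indexed by $L\to\infty$ such that*

1. *$H_n+d_n\ge H_n/2$ for $n\ge2$;*
2. *$\max_{n\le C'L}|Y_n-V_n|\to0$ in probability for every fixed $C'$.*

*Let $0<a=a(L)=O(L)$. Let $h_n=h_n^L$ be functions on $(0,\infty)$ with $|h_n(x)|\le Ce^{-cx}$. Suppose they converge locally uniformly to a continuous function $h$, uniformly over $n\ge2$ with $|nm-a|\le L^{2/3}$. Then*
$$\mathbb E\sum_{2\le n\le\nu}h_n(a-Y_{n-1})=(h*u)(a)+o(1).$$

*Proof.* By condition 1, $\{n\le\nu\}=\{Y_{n-1}<a\}$ for $n\ge2$. Moreover, the number of points $Y_n$ in a unit interval has geometric tails, uniformly over intervals. The same holds for $V_n$.

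Compare the sum with $\sum_{n\ge1}h(a-V_n)\mathbf 1\{V_n<a\}$, whose mean is $(h*u)(a)$. Both sums are bounded in mean square. In both, the terms with argument above $x^*$ contribute at most $Ce^{-cx^*}$ in mean.

Fix $x^*$ and $\delta>0$. Since $u$ is bounded, with probability at least $1-C\delta$ no $V_n$ with $n\ge1$ is within $\delta$ of $a$ or of $a-x^*$. Suppose this holds. By condition 2 and Kolmogorov's inequality, outside an event of probability $o(1)$ the sequences $Y$ and $V$ visit $[a-x^*,a)$ at the same indices, these indices lie in the stated range, and corresponding terms differ by $o(1)$.

Letting $\delta\to0$ and $x^*\to\infty$ shows that the difference of the sums tends to zero in probability, and hence in mean. ∎

### Attainability in Theorem 2

**Lemma S.3.** *Let $\psi$ be continuous on $[0,\infty)$, with $|\psi(y)|\le C(1+y)$ and $\mathbb E\psi(H)=0$. Let $d=\varepsilon\psi(H)-\log\mathbb Ee^{\varepsilon\psi(H)}$, and let $g$ be given by (S.4). As $\varepsilon\downarrow0$, we have $\mathbb E\kappa(d)=\frac12\varepsilon^2\mathbb E\psi(H)^2+O(\varepsilon^3)$ and $|g(x)|\le C\varepsilon e^{-cx}$. Furthermore, locally uniformly on $(0,\infty)$,*
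$$g/\varepsilon\ \to\ K_\psi:=m\,[\psi p+(\psi p)*u].$$

*Proof.* The first claim holds because $\mathbb E\kappa(d)=\log\mathbb Ee^{\varepsilon\psi(H)}$. Also $|d|\le C\varepsilon(1+H)$.

The two events in (S.4) differ only if $|H-x|\le C\varepsilon(1+x)$, which has probability at most $C\varepsilon e^{-cx}$. On that range, $d=\varepsilon\psi(x)+o(\varepsilon)$ locally uniformly in $x$. So the first term of (S.4) is $m\varepsilon\psi(x)p(x)+o(\varepsilon)$.

By (S.2), the integral in (S.4) is bounded by $C\varepsilon(1+H)e^{-c(x-2H)}$ for all sufficiently small $c$. This gives the exponential bound. The derivative $r'$ is bounded and is uniformly continuous on each side of $0$, and $H$ has a bounded density. Hence the second term of (S.4), divided by $\varepsilon$, converges locally uniformly to $\mathbb E[\psi(H)r'(x-H)]=m((\psi p)*u)(x)$. ∎

*The main perturbation.* Take $\psi_0(y)=m-y$, and put $K=K_{\psi_0}$ and $Q=K+K*u$. By (S.1),
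$$\int_0^xK=\mathbb E[\psi_0(H)G(x-H)]=v+\mathbb E[\psi_0(H)r(x-H)]\ \to\ v\qquad(x\to\infty).$$
Therefore $Q$ is bounded and $Q(a)\to v/m$ as $a\to\infty$.

*The correction.* Fix $\eta>0$ and let $\gamma$ be as in (2). We construct a continuous, compactly supported $\zeta$ with $\mathbb E\zeta(H)=0$ and
$$K_\zeta(a)+\gamma(0)\big(Q(a)-v/m\big)\ge-\eta\qquad\text{for all }a>0.\tag{S.5}$$
Choose a continuous, compactly supported $\varphi$ on $[0,\infty)$ with $\varphi+\gamma(0)(Q-v/m)\ge-\eta/2$. The function $\varphi_1=\varphi-\varphi*p$ is continuous, decays exponentially, integrates to zero, and satisfies $\varphi_1+\varphi_1*u=\varphi$. Choose a continuous, compactly supported $\varphi_2$ with integral zero and
$$\|\varphi_1-\varphi_2\|_\infty+\|u\|_\infty\|\varphi_1-\varphi_2\|_1\le\eta/2 .$$
Then $\zeta=\varphi_2/(mp)$ satisfies (S.5). In Example 1, direct calculation gives $Q\equiv v/m$, so one can take $\zeta=0$.

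*The saving.* Define $d_1$ by Lemma S.3 with $\varepsilon=1/L$ and $\psi=\gamma(0)\psi_0+\zeta$. For $n\ge2$, use (2). Condition 1 of Lemma S.2 holds for large $L$. Condition 2 follows from Kolmogorov's inequality, because the $d_n$ are independent with means and variances $O(L^{-2})$.

Take any sequence $a=a(L)\in[\log(1/\alpha_1),L]$. By passing to a subsequence, assume $a/L\to s\in[0,1]$. By Lemmas S.2 and S.3, $L$ times the first term of (1) equals
$$K_\zeta(a)+\gamma(0)K(a)+\gamma(s)(K*u)(a)+o(1)=K_\zeta(a)+\gamma(0)\big(Q(a)-v/m\big)+\gamma(s)v/m+o(1).$$
The equality is immediate if $s=0$. If $s>0$, it holds because $K(a)\to0$ and $Q(a)\to v/m$.

By condition 2 and the law of large numbers, $\nu/L\to s/m$ in probability. By condition 1, $\nu/L$ is bounded in mean square. Hence $L$ times the second term of (1) tends to $\frac v{2m}\int_0^s\gamma^2$. Since $\gamma(s)-\frac12\int_0^s\gamma^2=\gamma(0)$, inequality (S.5) gives
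$$\liminf L\,D(a)\ge\frac{2v}{m(1+\eta)}-\eta .$$
The sequence of levels and $\eta$ were arbitrary, so $\liminf LI\,\Gamma\ge2v/m$. ∎

### Attainability in Theorem 3

Put $\ell=\log(1/q)$, $a_j=j\ell$ and $\varepsilon=k^{-1/2}$. Fix $\eta>0$ and define
$$\gamma(s)=\sqrt{\frac{3m}{1+\eta-s}},\qquad \varepsilon_j=\frac{\gamma(j/k)}{m\,u(a_j)\sqrt k}\qquad(1\le j\le k).$$
Then $c\varepsilon\le\varepsilon_j\le C\varepsilon$, so the windows $[a_j-\varepsilon_j,a_j)$ are disjoint for large $k$.

Given $Y_{n-1}=y$, we *round at $j$* if $y+H_n\in[a_j-\varepsilon_j,a_j)$, by setting $d_n=a_j-y-H_n$. If there is no rounding, set $d_n=-\delta(y)\mathbf 1\{H_n\ge1\}$, where $\delta(y)\ge0$ is chosen so that $e^{d_n}$ has conditional mean 1.

Rounding at $j$ requires $a_j>y$ and has probability at most $C\varepsilon e^{-c(a_j-y)}$. Since $\mathbb P(H\ge1)>0$, it follows that $\delta(y)$ exists and is at most $C\varepsilon^2$. Conditionally on the past, we obtain
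$$\mathbb E[|d_n|e^{cH_n}]\le C\varepsilon^2,\qquad \mathbb Ed_n^2\le C\varepsilon^3,\qquad|\mathbb Ed_n|=\mathbb E\kappa(d_n)\le C\varepsilon^3 .$$
As $k\varepsilon^3\to0$, Doob's inequality gives condition 2 of Lemma S.2 with $L=k$. Condition 1 holds for large $k$. The estimates below hold along every sequence of indices, and therefore uniformly in $i,j\le k$.

*Overshoot avoided at $a_j$.* By (S.2) and (S.4),
$$g_n(x)=m\,\mathbb P(x-\varepsilon_j\le H<x)+O(\varepsilon^2e^{-cx}).$$
So $g_n/\varepsilon_j\to mp$ locally uniformly, with an exponential bound. Apply Lemma S.2 and add the term $n=1$. The first term of (1) is then
$$m\varepsilon_j\big(p(a_j)+(p*u)(a_j)+o(1)\big)=\frac{\gamma(j/k)+o(1)}{\sqrt k}.$$

*Growth lost before $a_j$.* Given $a_i-Y_{n-1}=x>0$, rounding at $i$ contributes $\int_0^{\min(\varepsilon_i,x)}\kappa(z)p(x-z)\,dz$. By Lemma S.2, its total contribution over all $n$ is $\varepsilon_i^3(u(a_i)+o(1))/6$.

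Rounding at indices $i>j$ before $a_j$ is reached contributes $O(\varepsilon^3)$ in total, by the exponential bound on rounding probabilities. The negative adjustments contribute $O(k\varepsilon^4)$. Since $u(a_i)\to1/m$, the second term of (1) is at most
$$\frac1{\sqrt k}\Big(\frac1{6m}\int_0^{j/k}\gamma^3+o(1)\Big).$$
Finally, $\gamma(s)-\frac1{6m}\int_0^s\gamma^3=\gamma(0)$. Hence $\sqrt k\min_jD(a_j)\ge\sqrt{3m/(1+\eta)}-o(1)$, and we let $\eta\to0$. ∎

## S.3 The converse bounds

Let $M$ be any e-process. For bounded stopping times, $\mathbb E[M_\tau/\Lambda_\tau]\le\mathbb E_0M_\tau\le1$. The Doob decomposition of the Snell envelope of $M/\Lambda$ therefore gives a nonnegative $\mathbb P$-martingale $B\ge M/\Lambda$ with $B_0=1$, as in [10]. Replacing $M$ by $\Lambda B$ can only shorten the rejection times, so we do so. In this section we write
$$Y_t=\log M_t,\qquad d_t=\log(B_t/B_{t-1}),\qquad Y_t^\circ=Y_{t-1}+Z_t,\qquad T_a=\tau_{e^{-a}}(M).$$

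Let $b$ be the largest log-level under consideration, and put $N=T_b$. We may assume $D(b)\ge0$, since otherwise there is nothing to prove. Then $\mathbb EN<\infty$, so $B$ stays positive up to time $N$, and $\mathbb E[e^{d_t}\mid\mathcal F_{t-1}]=1$ for $t\le N$. Lemma S.1 gives
$$\mathbb EY_N\le I\,\mathbb EN\le b+\bar r,\qquad \mathbb E\sum_{t\le N}\kappa(d_t)\le\bar r,\qquad I\,\mathbb ET_a\ge a\quad(0<a\le b),\tag{S.6}$$
and
$$-D(a)=\mathbb E\sum_{t\le T_a}\big[G(a-Y_t^\circ-d_t)-G(a-Y_t^\circ)\big].\tag{S.7}$$
For each $\delta>0$, we have $(1+|d|)\mathbf 1\{|d|>\delta\}\le C_\delta\kappa(d)$. Hence, uniformly in $M$,
$$\mathbb E\sum_{t\le N}(1+|d_t|)\mathbf 1\{|d_t|>\delta\}\le C_\delta\bar r,\qquad\mathbb E\sum_{t\le N}|d_t|=o(b).\tag{S.8}$$

Both proofs average (S.7) over levels, bound the best possible gain in one step, and then sum these bounds.

### Converse in Theorem 2

Here $b=\log(1/\alpha_0)$, and we put $a_*=\log(1/\alpha_1)$. Define
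$$y_t=\max(a_*,Y_1,\dots,Y_t),\qquad x_t=y_t-Y_t,\qquad F_n(\xi)=\int_0^n(n-z)G(\xi+z)\,dz\quad(n>0).$$
For $a\in(a_*,b]$, we have $t\le T_a$ exactly when $a>y_{t-1}$. With $n_t=b-y_{t-1}$, integrating (S.7) gives
$$-\int_{a_*}^b(b-a)D(a)\,da=\mathbb E\sum_{t\le N}\big[F_{n_t}(x_{t-1}-Z_t-d_t)-F_{n_t}(x_{t-1}-Z_t)\big].\tag{S.9}$$

**Lemma S.4.** *Put $\omega(x)=\operatorname{Var}r(x-Z)$. For each $\eta>0$ there is $n_0$ such that, for all $n\ge n_0$, all $x\ge0$ and every integrable $d$ with $\mathbb Ee^d=1$, however it depends on $Z$,*
$$\mathbb E\big[F_n(x-Z-d)-F_n(x-Z)\big]\ge-\omega(x)-\eta .$$

*Proof.* The function $F_n$ is absolutely continuous, with
$$F_n'(\xi)=\int_\xi^{\xi+n}\big(G(y)-G(\xi)\big)dy=\frac{n^2}2-n\,r_n(\xi),\qquad r_n(\xi):=r(\xi)-\frac1n\int_\xi^{\xi+n}r .$$
Thus $0\le F_n'\le Cn(1+n)$. From the definition of $r$, also $-\bar r\le r_n(\xi)\le\bar r+\xi^-$.

Put $\xi=x-Z$, $c_x=\mathbb Er(\xi)-\rho$ and $\theta=n^2/2-nc_x$. Since $\mathbb Er(\xi)=\mathbb ER_x$, we have $|c_x|\le\bar r$, and so $\theta\ge n^2/4$ for large $n$. The expectation in the lemma equals $\mathbb E\Psi(d)$, where
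$$\Psi(d):=F_n(\xi-d)-F_n(\xi)+\theta(e^d-1)=\theta\kappa(d)+n\int_0^d\big(r_n(\xi-y)-c_x\big)dy .$$

*A global bound.* For $d\ge0$, use $F_n'\le g_+:=n^2/2+n\bar r$. For $d<0$, use $F_n'\ge g_-:=(n^2/2-n(\bar r+Z^+))^+$ on $[\xi,\infty)$. In each case, $\Psi(d)\ge\theta(e^d-1)-g_\pm d$ and $|g_\pm-\theta|\le n(2\bar r+Z^+)$. By (S.3),
$$\Psi(d)\ge-4(2\bar r+Z^+)^2 .$$

*A sharp bound.* Fix $z^*,\delta>0$, and work on the event $\{Z\le z^*,\ |\xi|>\delta\}$. There $\Psi(d)\ge\theta\kappa(d)-n(2\bar r+z^*)|d|$. For large $n$, this is nonnegative unless $|d|\le C_{z^*}/n$.

The function $r$ is uniformly continuous on each side of $0$, and $n^{-1}\int_y^{y+n}r\to\rho$ uniformly over $y\ge-z^*-1$. So for the remaining values of $d$, uniformly in $x$ and $Z$,
$$\Psi(d)=\frac{(nd)^2}4+nd\big(r(\xi)-\mathbb Er(\xi)\big)+o(1)\ \ge\ -\big(r(\xi)-\mathbb Er(\xi)\big)^2-o(1).$$
By the global bound and Assumption A, the complementary event contributes at least $-\eta/2$, uniformly in $x$, once $z^*$ is large and $\delta$ is small. ∎

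The steps with $n_t<n_0$ contribute at least $-Cn_0(1+n_0)\,\mathbb E\sum|d_t|=-o(b)$ to (S.9), by (S.8). Applying Lemma S.4 conditionally to the other steps gives
$$\int_{a_*}^b(b-a)D(a)\,da\le\mathbb E\sum_{t\le N}\omega(x_{t-1})+\eta\,\mathbb EN+o(b).\tag{S.10}$$

To evaluate the sum, put $\chi(x)=\operatorname{Var}R_x-\frac vm\mathbb ER_x$. This function is bounded and uniformly continuous on $[0,\infty)$, and $\chi(0)=0$. Conditioning on the first step gives
$$\operatorname{Var}R_x=\omega(x)+\int_{-\infty}^x\operatorname{Var}R_{x-z}\,f(z)\,dz,\qquad \mathbb ER_x=\mathbb E(Z-x)^++\int_{-\infty}^x\mathbb ER_{x-z}\,f(z)\,dz .$$
Consequently,
$$\omega(x)=\frac vm\,\mathbb E(Z-x)^++\chi(x)-\mathbb E\chi\big((x-Z)^+\big).$$
Substitute $x=x_{t-1}$ and sum over $t\le N$. By (S.6), (S.8) and the uniform continuity of $\chi$, replacing $Z_t$ by $Z_t+d_t$ changes the expected sum by $o(b)$. After this replacement the sum telescopes, because
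$$(Z_t+d_t-x_{t-1})^+=y_t-y_{t-1},\qquad (x_{t-1}-Z_t-d_t)^+=x_t .$$
Since $y_N=Y_N$, (S.6) yields
$$\mathbb E\sum_{t\le N}\omega(x_{t-1})\le\frac vm\,\mathbb E(Y_N-a_*)+o(b)\le\frac vm\,b+o(b).$$
Insert this in (S.10) and divide by $(b-a_*)^2/2$. As $\eta$ is arbitrary,
$$\inf_{a\in[a_*,b]}D(a)\le(1+o(1))\frac{2v}{mb},$$
uniformly in $M$. This completes the proof of Theorem 2. ∎

### Converse in Theorem 3

Here $a_j=j\ell$ and $b=a_k$. Use the decreasing weights
$$w_j=(k-j+1)^{3/2}-(k-j)^{3/2},$$
whose sum is $k^{3/2}$. Define $F_J(s)=\sum_{j=J}^kw_jG(a_j-s)$, which is nonincreasing in $s$. Let $J_t$ be the smallest $j$ with $t\le T_{a_j}$. Then (S.7) gives
$$-\sum_{j=1}^kw_jD(a_j)=\mathbb E\sum_{t\le N}\big[F_{J_t}(Y_t^\circ+d_t)-F_{J_t}(Y_t^\circ)\big].\tag{S.11}$$

**Lemma S.5.** *For each $\eta\in(0,1)$ there is $n_0$ with the following property. If $n=k-J+1\ge n_0$, $y<a_J$, and $d$ is integrable with $\mathbb Ee^d=1$, then*
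$$\mathbb E\big[F_J(y+Z+d)-F_J(y+Z)\big]\ge-m\sqrt{\frac{3m}{1-\eta}}\ \sum_{j=J}^kf(a_j-y)-\eta .$$

*Proof.* Put $s=y+Z$, $W=\sum_{j\ge J}w_j=n^{3/2}$ and $w=w_J\le\frac32\sqrt n$. Adding $W(e^d-1)$ does not change the expectation. By (S.2),
$$F_J(s+d)-F_J(s)+W(e^d-1)=\Psi_1+\Psi_2,$$
where
$$\Psi_1=\eta W\kappa(d)-\sum_{j\ge J}w_j\int_0^dr'(a_j-s-z)\,dz,$$
$$\Psi_2=(1-\eta)W\kappa(d)-m\sum_{j\ge J}w_j\big(\mathbf 1\{a_j\le s+d\}-\mathbf 1\{a_j\le s\}\big).$$

*The term $\Psi_1$.* The derivative $r'$ equals $-1$ on the negative half-line and decays exponentially on the positive one. At most $1+Z^+/\ell$ of the levels $a_j$ with $j\ge J$ lie below $s$. Therefore
$$\Psi_1\ge\eta W\big(\kappa(d)-\lambda|d|\big),\qquad\lambda=\frac{C(1+Z^+\mathbf 1\{d<0\})}{\eta n}.$$
If $\lambda\le1$, then (S.3) gives $\Psi_1\ge-\eta W\lambda^2\ge-C(1+Z^+)^2/\sqrt n$.

For large $n$, the event $\{\lambda>1\}$ implies $d<0$ and $Z>cn$. On this event, monotonicity of $F_J$ gives $\Psi_1+\Psi_2\ge-W$, and $W\,\mathbb P(Z>cn)\to0$. Both contributions are thus $o(1)$ in expectation.

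*The term $\Psi_2$.* It is nonnegative for $d\le0$. For $d\ge\ell$, at most $2d/\ell$ levels are crossed and $\kappa(d)\ge\ell d/2$, so $\Psi_2\ge0$ for large $n$. For $0<d<\ell$, at most one level is crossed. So in all cases
$$\Psi_2\ge-\sum_{j\ge J}\mathbf 1\{a_j>s\}\Big(mw-\tfrac12(1-\eta)W(a_j-s)^2\Big)^+ .$$
The function $z\mapsto(mw-\frac12(1-\eta)Wz^2)^+$ on $(0,\infty)$ vanishes beyond
$$z_n=\sqrt{\frac{2mw}{(1-\eta)W}}\le\sqrt{\frac{3m}{(1-\eta)n}} .$$
Its integral is $\frac23mwz_n\le m\sqrt{3m/(1-\eta)}$. The variable $a_j-s$ has density $f(a_j-y-z)$ at $z$. By Assumption A,
$$\sum_{j\ge J}\ \sup_{0\le z\le z_n}|f(a_j-y-z)-f(a_j-y)|\to0\qquad(n\to\infty),$$
uniformly in $k$ and $y<a_J$. Taking expectations proves the lemma. ∎

By (S.6), the steps with fewer than $n_0$ levels remaining have expected number at most $(n_0\ell+\bar r)/I$. Each contributes at least $-C_{n_0}(1+|d_t|)$ to (S.11), so by (S.8) their total is at least $-o(k)$. Applying Lemma S.5 conditionally to the other steps gives
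$$\sum_jw_jD(a_j)\le m\sqrt{\frac{3m}{1-\eta}}\ \mathbb E\sum_{t\le N}\sum_{j\ge J_t}f(a_j-Y_{t-1})+\eta\,\mathbb EN+o(k).\tag{S.12}$$

Extend $u$ by zero to $(-\infty,0]$. On $(0,\infty)$, the function $u$ is the intensity of the record values of $S$. Conditioning on the first step therefore gives $u(x)=f(x)+\mathbb Eu(x-Z)$ for $x>0$; this holds everywhere because both sides are continuous. Telescope $u(a_j-Y_t)$ up to $T_{a_j}$ and sum over $j$. With $\Theta_t(s)=\sum_{j=J_t}^ku(a_j-s)$, we obtain
$$\mathbb E\sum_{t\le N}\sum_{j\ge J_t}f(a_j-Y_{t-1})=\sum_{j=1}^ku(a_j)+\mathbb E\sum_{t\le N}\big[\Theta_t(Y_t^\circ+d_t)-\Theta_t(Y_t^\circ)\big].\tag{S.13}$$
The first sum on the right is $k/m+O(1)$.

For the second sum, recall that $u-1/m$ is uniformly continuous and decays exponentially on $(0,\infty)$. Hence $|\Theta_t(s+d)-\Theta_t(s)|\le C(1+|d|)$. Moreover, this difference tends to zero uniformly as $\delta\to0$, provided $|d|\le\delta$ and $s$ is more than $\delta$ away from every $a_j$ with $j\ge J_t$.

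Since $Y_{t-1}<a_{J_t}$, Assumption A shows that $Y_t^\circ$ violates the last condition with conditional probability at most $C\delta$. By (S.6) and (S.8), the second sum in (S.13) is therefore $o(k)$.

Insert (S.13) in (S.12) and divide by $k^{3/2}$. As $\eta$ is arbitrary,
$$\min_{j\le k}D(a_j)\le(1+o(1))\sqrt{3m/k},$$
uniformly in $M$. This completes the proof of Theorem 3. ∎
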